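\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\G}{\mathcal G}
\newcommand{\const}{\mathscr C}
\newcommand{\I}{\mathcal I}
\newcommand{\LL}{\mathbb L}
\newcommand{\EE}{\mathbb E}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Iss}{Iss}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Err}{Err}

\title{On the limits of higher-order corrections for\\ $G$-Wishart normalising constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Roverato's formula for the $\G$-Wishart normalising constant is the leading term of an expansion for large shape parameter $\delta$. Wong, Moffa and Kuipers [arXiv:2503.13046] derived the first correction and suggested that it may suffice in practice. We determine how far any fixed number $k$ of corrections can go. For large $n$ and $\delta\gg n^{3/2}$, the largest error in the logarithm, over graphs with $n$ vertices and over scale matrices, has exact order $n^{3(k+2)/2}/\delta^{k+1}$. The corrected formula is uniformly accurate if and only if $\delta\gg n^{9/4}$, and further corrections lower this exponent only towards $\frac32$. The lower bound comes from a Paley graph joined to an independent set. On this graph it holds for scale matrices in any fixed operator-norm neighbourhood of the identity, and with high probability for the posterior under a suitable true model. It also holds, over a range $N\le\delta\le2N$, for every other choice of $k$ corrections that are each a function of $\delta$ times a function of the scale matrix.
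\end{abstract}

\section{Introduction}

Bayesian comparison of Gaussian graphical models under the conjugate prior rests on the \emph{$\G$-Wishart normalising constant}
\begin{equation}\label{eq:C}
\const_\G(\delta,D):=\int_{\mathbb S^n_{++}(\G)}\det(K)^{\frac{\delta-2}{2}}e^{-\frac{\tr(KD)}{2}}\dd K .
\end{equation}
Here $\G$ is a graph with $n$ vertices and $m$ edges, $\delta>0$, and $D$ is positive definite. The cone $\mathbb S^n_{++}(\G)$ consists of the positive definite matrices that vanish at all pairs of distinct non-adjacent vertices. With the usual prior and $N$ observations with scatter matrix $U$, the posterior requires $\const_\G(N+3,I_n+U)$.

The \emph{PD-completion} $D^\G$ is the unique positive definite matrix that matches $D$ on the diagonal and the edges and has its inverse in $\mathbb S^n_{++}(\G)$ \cite{Grone}. The \emph{Isserlis matrix} $\Iss_\G(\Sigma)$ has entries $\Sigma_{aa'}\Sigma_{bb'}+\Sigma_{ab'}\Sigma_{a'b}$, where $(a,b)$ and $(a',b')$ run over the diagonal positions and the edges. Roverato \cite{Roverato} conjectured that $\const_\G(\delta,D)$ equals
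\[
\widehat\const_\G(\delta,D):=2^{\frac n2}\det(\Iss_\G(D^\G))^{-\frac12}\det(D^\G)^{-\frac{\delta-2}{2}}\const_\G(\delta,I_n).
\]
Wong, Moffa and Kuipers \cite{WMK} disproved this and recognised the formula as a saddle-point approximation. In their variable $\gamma=\frac{n+\delta-1}{2}$, we write
\begin{equation}\label{eq:expansion}
\log\frac{\const_\G(\delta,D)}{\widehat\const_\G(\delta,D)}=\sum_{j=1}^k\frac{J_j(\G,D)}{\gamma^{j}}+\Err_k(\G,\delta,D),
\end{equation}
where the coefficients are determined by requiring $\Err_k=O(\gamma^{-k-1})$ for fixed $\G$ and $D$. They computed $J_1$, found the corrected formula very accurate on graphs with up to 12 vertices, and noted that later terms become increasingly expensive. To judge what those terms would gain, one needs the dependence of $\Err_k$ on the size of the graph.

Laplace approximations have long been used for Equation~(\ref{eq:C}) \cite{LenkoskiDobra}. For this integral, of dimension $d=n+m$, Liu and Martin \cite{LiuMartin} justify the leading term when, roughly, $\delta\gg d^3$. For general integrals, the idea of expanding the logarithm in growing dimension goes back to Shun and McCullagh \cite{ShunMcCullagh}. The closest result to ours is that of Katsevich and Katsevich \cite{KK}. Under smoothness and growth conditions they bound the remainder by a multiple of $d^{k+2}/\delta^{k+1}$, when this is small and $d\ge\log\delta$, and they show with a quartic potential that the bound is sharp in their class. The unconstrained Wishart distribution behaves much better: Ch\'etelat and Wells \cite{ChetelatWells} give approximations of degree $k$ to its density that are valid once $n^{k+3}/\delta^{k+1}\to0$. In fixed dimension, lower bounds for the leading-order Laplace approximation with random data appear in \cite{Bilodeau}.

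We show that the error in Equation~(\ref{eq:expansion}) is governed by the geometric mean of the size of the matrix and the dimension of the integral,
\[
R:=\sqrt{n(n+m)},\qquad n\le R\le n^{3/2}.
\]

\begin{theorem}\label{thm:upper}
For each integer $k\ge0$ there is $C=C(k)$ such that, for every graph $\G$, every positive definite $D$ and every $\delta\ge CR$,
\[
|\Err_k(\G,\delta,D)|\le C\,\frac{R^{k+2}}{\delta^{k+1}} .
\]
\end{theorem}

Our main result is that this cannot be improved at any order, even by changing the corrections. For a prime power $q\equiv1\pmod 4$, let $\G_{n,q}$ consist of the Paley graph on $q$ vertices, an independent set of $n-q$ vertices, and all edges between the two. This graph has $R\asymp n\sqrt q$.

\begin{theorem}\label{thm:lower}
For each integer $k\ge0$ and each $0<\eta<1$ there is $C=C(k,\eta)$ such that the following holds for $\G=\G_{n,q}$ whenever $C\le q\le n/C$.
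\begin{enumerate}
\item[(a)] There is a matrix $\Sigma$ with $\|\Sigma-I_n\|_\op\le\eta$ and $\Sigma^{-1}\in\mathbb S^n_{++}(\G)$ such that
\[
|\Err_k(\G,\delta,\Sigma)|\ge\frac1C\,\frac{R^{k+2}}{\delta^{k+1}}\qquad\text{for all }\delta\ge CR .
\]
\item[(b)] Let $N\ge CR$, and let
\begin{equation}\label{eq:separated}
\Lambda(\delta,D)=a_0(\delta)+\delta\,g_{-1}(D)+g_0(D)+\sum_{j=1}^k a_j(\delta)g_j(D),
\end{equation}
with arbitrary real functions $a_j$ and $g_j$, which may depend on $\G$ and $N$. Then for some integer $\delta\in[N,2N]$ and some $D$ with $\|D-I_n\|_\op\le\eta$,
\[
|\log\const_\G(\delta,D)-\Lambda(\delta,D)|\ge\frac1C\,\frac{R^{k+2}}{N^{k+1}} .
\]
\item[(c)] Let $U=\sum_{i=1}^N x_ix_i^\T$ for $N\ge CR$ independent observations $x_i\sim\mathcal N(0,\Sigma)$, with $\Sigma$ as in (a). With probability at least $1-CR^2/N^2$,
\[
|\Err_k(\G,N+3,I_n+U)|\ge\frac1C\,\frac{R^{k+2}}{N^{k+1}} .
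\]
\end{enumerate}
\end{theorem}

The form in Equation~(\ref{eq:separated}) includes the truncated expansion. It also allows both of Roverato's determinants to be replaced, the variable $\gamma$ to be shifted by an amount depending on the graph, and the coefficients to be fitted to exact values.

\begin{corollary}\label{cor:threshold}
Fix $k\ge0$, and let $M_k(n,\delta)$ be the supremum of $|\Err_k(\G,\delta,D)|$ over all graphs with $n$ vertices and all $D$. There is $C=C(k)$ such that $M_k(n,\delta)\asymp n^{3(k+2)/2}/\delta^{k+1}$ for $n\ge C$ and $\delta\ge Cn^{3/2}$. For any sequence $\delta=\delta_n>0$, as $n\to\infty$,
\[
M_k(n,\delta)\to0\quad\text{if and only if}\quad \delta\big/n^{\frac{3(k+2)}{2(k+1)}}\to\infty .
\]
\end{corollary}

In particular, the corrected formula of \cite{WMK} has worst-case error of order $n^{9/2}/\delta^2$ in this range. Table~\ref{tab:exponents} shows that the exact threshold departs from the Wishart hierarchy as soon as one correction is made.

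\begin{table}[ht]
\centering
\caption{The exponent $\alpha$ in the condition $\delta\gg n^\alpha$ for accuracy at order $k$.}\label{tab:exponents}
\medskip
\begin{tabular}{l|ccccc}
 & $k=0$ & $k=1$ & $k=2$ & $k=3$ & limit\\ \hline
general Laplace bound \cite{KK}, with $d\asymp n^2$ & $4$ & $3$ & $8/3$ & $5/2$ & $2$\\
exact threshold, Corollary~\ref{cor:threshold} & $3$ & $9/4$ & $2$ & $15/8$ & $3/2$\\
unconstrained Wishart density \cite{ChetelatWells} & $3$ & $2$ & $5/3$ & $3/2$ & $1$
\end{tabular}
\end{table}

We first prove Theorem~\ref{thm:upper}, since the lower bound uses it. We then compute the coefficients $J_j$ for the graphs $\G_{n,q}$ and deduce Theorem~\ref{thm:lower}.

\section{An equivalent form of the error}\label{sec:form}

For symmetric matrices we write $\langle X,Y\rangle=\tr(XY)$, $|X|=(\tr X^2)^{1/2}$ and $\|X\|_4=(\tr X^4)^{1/4}$. Thus $\|X\|_\op\le\|X\|_4\le|X|$, and $|X^r|\le\|X\|_4^r$ for $r\ge2$. Let $\LL(\G)$ be the linear span of $\mathbb S^n_{++}(\G)$. For $\delta>2$, put
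\[
\beta=\frac{\delta-2}{2}=\gamma-\frac{n+1}{2},\qquad\eps=\beta^{-\frac12},\qquad\varphi(x)=x-\log(1+x),
\]
with $\varphi(x)=+\infty$ for $x\le-1$.

Replacing $D$ by $\Sigma=D^\G$ does not change Equation~(\ref{eq:C}). The space $L=\Sigma^{1/2}\LL(\G)\Sigma^{1/2}$ has dimension $d$ and contains $I_n$. We may therefore substitute $K=2\beta\Sigma^{-1/2}(I_n+\eps X)\Sigma^{-1/2}$ with $X\in L$. Up to a rescaling of rows and columns that does not involve $\Sigma$, the Gram matrix of the map $K\mapsto\Sigma^{1/2}K\Sigma^{1/2}$ is $\Iss_\G(\Sigma)$. Hence, up to a factor depending only on $\G$ and $\delta$,
\begin{equation}\label{eq:whiten}
\const_\G(\delta,D)\propto\det(\Iss_\G(\Sigma))^{-\frac12}\det(\Sigma)^{-\beta}\,\I_L(\beta),\qquad
\I_L(\beta):=\int_L e^{-\eps^{-2}\tr\varphi(\eps X)}\frac{\mathrm dX}{(2\pi)^{d/2}} .
\end{equation}
Dividing by the same expression for $D=I_n$ gives
\begin{equation}\label{eq:ratio}
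\log\frac{\const_\G(\delta,D)}{\widehat\const_\G(\delta,D)}=\log\I_L(\beta)-\log\I_{\LL(\G)}(\beta).
\end{equation}
For fixed $L$, Laplace's method gives an asymptotic series $\log\I_L(\beta)\sim\sum_{j\ge1}b_j(L)\beta^{-j}$.

The parameter $R$ arises as a fourth moment. Let $P$ be the orthogonal projection onto $L$, let $A_1,\dots,A_d$ be an orthonormal basis of $L$, and set $S=\sum_iA_i^2$. The same sum over an orthonormal basis of all symmetric matrices equals $\frac{n+1}{2}I_n$, so $\|S\|_\op\le n$. As $\tr S=d$, we get $\tr S^2\le R^2$. For a standard Gaussian vector $Z$ in $L$, Isserlis's theorem and the inequality $\tr(XYXY)\le\tr(X^2Y^2)$ then give
\begin{equation}\label{eq:fourth}
\EE\|Z\|_4^4=2\tr S^2+\sum_{i,j}\tr(A_iA_jA_iA_j)\le3R^2 .
\end{equation}

\section{A uniform bound at every order}\label{sec:upper}

In this section, constants may depend on orders of expansion, but never on $n$, $L$ or $\beta$.

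We first make the potential strongly convex. Define $\chi$ to be equal to $\varphi$ on $[-\frac12,\frac12]$, and continue it beyond each endpoint by the second-order Taylor polynomial of $\varphi$ at that endpoint. Then $\frac49\le\chi''\le4$. Let $\widetilde\I_L$ be the integral in Equation~(\ref{eq:whiten}) with $\chi$ in place of $\varphi$. Let $\mu$ and $\nu$ be the probability measures on $L$ proportional to the integrands of $\I_L$ and $\widetilde\I_L$, respectively.

The gradient of $\eps^{-2}\tr\chi(\eps X)$ on $L$ is $X+W(X)$, where $W(X)=P(\eps^{-1}\chi'(\eps X)-X)$. For each $p\ge1$, the estimate $\chi'(x)=\sum_{l=0}^{p-1}(-1)^lx^{l+1}+O(|x|^{p+1})$ holds on the whole real line. Therefore
\begin{equation}\label{eq:W}
\Big|W(X)-\sum_{l=1}^{p-1}(-\eps)^lP(X^{l+1})\Big|\le C\eps^p\|X\|_4^{p+1}.
\end{equation}
The following concentration estimates are proved in Appendix~\ref{app}.

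\begin{lemma}\label{lem:conc}
There is an absolute constant $C_0$ such that, for $\beta\ge C_0R$ and each $p\ge1$,
\[
\EE\|Z\|_4^p+\EE_\nu\|X\|_4^p=O(R^{p/2}),\qquad \log\I_L(\beta)-\log\widetilde\I_L(\beta)=O\big((R/\beta)^p\big).
\]
Moreover, for fixed $n$, the difference $\EE_\mu X-\EE_\nu X$ decays faster than every power of $\beta$, uniformly in $L$.
\end{lemma}

Next we expand expectations under $\nu$ by iterating Stein's identity, a device used for the central limit theorem by Barbour \cite{Barbour}. Put $\omega(X)=\sqrt R+\|X\|_4$. We say that a polynomial $F$ on $L$ has \emph{order $r$} if its degree is at most $r$ and
\begin{equation}\label{eq:order}
|\EE F(Z)|\le CR^{r/2},\qquad\|\nabla^jF(X)\|\le C\omega(X)^{r-j}\quad(1\le j\le r).
\end{equation}
Here $\|\nabla^jF\|$ is the supremum of the multilinear form over directions $H_1,\dots,H_j\in L$ with $|H_i|\le1$. Constants below may depend on the one in Equation~(\ref{eq:order}).

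The polynomial $\tr X^r$ has order $r$ for every $r\ge3$. Its gradient has norm at most $r|X^{r-1}|\le r\|X\|_4^{r-1}$. For higher derivatives, we bound two of the directions in the norm $|\cdot|$ and all other factors in the operator norm. Its Gaussian mean vanishes if $r=3$, and is at most $\EE\|Z\|_4^r$ in absolute value if $r\ge4$.

\begin{lemma}\label{lem:stein}
Let $F$ have order $r$. There are numbers $e_i(F)=O(R^{(r+i)/2})$, independent of $\eps$, such that for $\beta\ge C_0R$ and each $p\ge1$,
\[
\EE_\nu F=\sum_{i=0}^{p-1}e_i(F)\eps^i+O\big(\eps^pR^{(r+p)/2}\big).
\]
\end{lemma}

\begin{proof}
The polynomial
\[
u(X)=\int_0^\infty\Big(\EE F\big(e^{-t}X+\sqrt{1-e^{-2t}}\,Z\big)-\EE F(Z)\Big)\dd t
\]
has degree at most $r$ and solves $\langle X,\nabla u\rangle-\operatorname{div}\nabla u=F-\EE F(Z)$. Taking $j$ derivatives produces a factor $e^{-jt}$ under the integral. By the moment bounds for $\|Z\|_4$, the function $u$ thus inherits the derivative bounds in Equation~(\ref{eq:order}). Integration by parts gives
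\[
\EE_\nu F=\EE F(Z)-\EE_\nu\langle\nabla u,W\rangle .
\]
For $l\ge1$, set
\[
F_l=\langle\nabla u,X^{l+1}\rangle=\tfrac1{l+2}\langle\nabla u,\nabla\tr X^{l+2}\rangle .
\]
Leibniz's rule gives $\|\nabla^jF_l\|\le C\omega^{r+l-j}$ for $0\le j\le r+l$, so $F_l$ has order $r+l$. By Equation~(\ref{eq:W}) and Lemma~\ref{lem:conc},
\[
\EE_\nu F=\EE F(Z)-\sum_{l=1}^{p-1}(-\eps)^l\,\EE_\nu F_l+O\big(\eps^pR^{(r+p)/2}\big).
\]
This settles $p=1$. For larger $p$ we argue by induction, for all $r$ simultaneously, and expand $\EE_\nu F_l$ to $p-l$ terms. The resulting coefficients are
\begin{equation}\label{eq:recursion}
e_0(F)=\EE F(Z),\qquad e_i(F)=-\sum_{l=1}^i(-1)^le_{i-l}(F_l)\quad(i\ge1),
\end{equation}
and their bounds follow from the same induction.
\end{proof}

We apply this to the identity
\[
\frac{\mathrm d}{\mathrm d\eps}\log\widetilde\I_L=\eps^{-3}\,\EE_\nu\tr\big(2\chi(\eps X)-\eps X\chi'(\eps X)\big).
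\]
On the whole real line, $2\chi(x)-x\chi'(x)=\sum_{r=3}^{p+2}(-1)^r(\frac2r-1)x^r+O(|x|^{p+3})$. So the derivative equals
\[
\sum_{r=3}^{p+2}(-1)^r\Big(\frac2r-1\Big)\eps^{r-3}\,\EE_\nu\tr X^r+O\big(\eps^pR^{(p+3)/2}\big).
\]
By Lemma~\ref{lem:stein} this is, up to an error of the same size, a polynomial in $\eps$ of degree less than $p$ whose coefficient of $\eps^i$ is $O(R^{(i+3)/2})$.

We take $p=2k+1$ and integrate from $\eps=0$, where $\widetilde\I_L=1$. Lemma~\ref{lem:conc} lets us replace $\widetilde\I_L$ by $\I_L$. By uniqueness of asymptotic series for fixed $L$, the odd powers of $\eps$ drop out and the even ones have coefficients $b_j(L)$. Hence, for $\beta\ge C_0R$,
\begin{equation}\label{eq:uniform}
\log\I_L(\beta)=\sum_{j=1}^k\frac{b_j(L)}{\beta^j}+O\Big(\frac{R^{k+2}}{\beta^{k+1}}\Big),\qquad b_j(L)=O(R^{j+1}).
\end{equation}
Finally, we insert this into Equation~(\ref{eq:ratio}) and expand $\beta^{-j}=\gamma^{-j}(1-\frac{n+1}{2\gamma})^{-j}$. The coefficients become
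\begin{equation}\label{eq:Jb}
\begin{split}
J_j(\G,D)&=\sum_{i=1}^j\binom{j-1}{i-1}\Big(\frac{n+1}{2}\Big)^{j-i}\big(b_i(L)-b_i(\LL(\G))\big)\\
&=b_j(L)-b_j(\LL(\G))+O(nR^j).
\end{split}
\end{equation}
Since $n\le R$, truncating these expansions costs $O(R^{k+2}/\gamma^{k+1})$. As $\beta\asymp\gamma\asymp\delta$ in this range, Theorem~\ref{thm:upper} follows.

\section{An extremal example}\label{sec:example}

We now show that the bound $J_j=O(R^{j+1})$ is attained on $\G_{n,q}$, and that the different coefficients vary independently with $D$. The idea is that the zeros of the Paley graph force one eigenvalue of $K$ to move by about $\sqrt q$ times the gap between two large groups of eigenvalues. The independent set shifts this gap by an amount of order $n/\delta$, so the single eigenvalue moves by an amount of order $R/\delta$.

\subsection{The scale matrices}

The Paley graph has vertex set $B=\mathbb F_q$, with two vertices adjacent when their difference is a non-zero square. Set
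\[
\ell=\frac{q-1}{2},\qquad\kappa=\frac{\sqrt q+1}{2},\qquad\text{so that}\quad\ell=2\kappa(\kappa-1).
\]
Its adjacency matrix $E$ has the simple eigenvalue $\ell$ and the eigenvalues $\frac12(-1\pm\sqrt q)$, each with multiplicity $\ell$. The corresponding spectral projections $\Pi_0,\Pi_+,\Pi_-$ span the same space as $I_q$, $E$ and the all-ones matrix \cite{BrouwerHaemers}. Choose a $q$ by $\ell$ matrix $V$ with $V^\T V=I_\ell$ and $VV^\T=\Pi_+$.

We split the independent set into a set $A$ of $\ell$ vertices and $c=n-q-\ell$ further vertices. Let $\G_0$ be the subgraph induced on $B\cup A$. Let $\mathcal A$ be the space of matrices
\[
K(x,y,M)=\begin{pmatrix}x\Pi_0+y\Pi_-+z\Pi_+&wV\\ wV^\T&vI_\ell\end{pmatrix},\qquad M=\begin{pmatrix}z&w\\ w&v\end{pmatrix}.
\]
In a fixed orthonormal basis, $K(x,y,M)$ is block diagonal with one copy of $x$ and $\ell$ copies each of $y$ and $M$. In particular, $\mathcal A$ is closed under inversion.

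The orthogonal projection onto $\LL(\G_0)$ maps $\mathcal A$ into itself, because on $\mathcal A$ it only deletes the common value at the non-edges of the Paley graph. Also, $K(x,y,M)$ lies in $\LL(\G_0)$ exactly when its first block is a combination of $I_q$ and $E$. In terms of the eigenvalues, this condition reads
\begin{equation}\label{eq:lever}
x-y=\kappa(z-y).
\end{equation}

Fix $\rho=\eta/4$. For $1\le s\le1+\eta/4$, define
\[
M_s=\begin{pmatrix}1+(s-1)/\kappa&\rho\\ \rho&1\end{pmatrix},\qquad K_s=K(s,1,M_s),\qquad D_s=K_s^{-1}\oplus I_c .
\]
The matrix $K_s$ satisfies Equation~(\ref{eq:lever}) and $\|K_s-I\|_\op\le\eta/2$. Hence $D_s$ is its own PD-completion and $\|D_s-I_n\|_\op\le\eta$. In the rest of this section, constants may depend on $j$, $\eta$ and the values of $s$ in use, but not on $q$ or $c$, unless we say that these are fixed.

\subsection{Reduction to a maximisation}

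We integrate out the last $c$ vertices in Equation~(\ref{eq:C}). Write $K$ for the block on $B\cup A$, $T$ for the diagonal block on the last $c$ vertices, and $Y$ for the $q$ by $c$ block joining them to $B$. The full determinant is
\[
\det(K)\det\big(T-Y^\T(K^{-1})_{BB}Y\big).
\]
The substitution $Y=((K^{-1})_{BB})^{-1/2}Y'$ makes the integral over $(T,Y')$ independent of $K$. Its Jacobian is $\det((K^{-1})_{BB})^{-c/2}=(\det K/\det K_{AA})^{c/2}$. After rescaling $K$ by $2\beta$ we obtain, up to a factor independent of $s$,
\begin{equation}\label{eq:tilt}
\const_\G(\delta,D_s)\propto\int_{\mathbb S^{q+\ell}_{++}(\G_0)}e^{\beta f_s(K)+c\,h(K)}\dd K,
\end{equation}
where
\[
f_s(K)=\log\det K-\tr(KK_s^{-1}),\qquad h(K)=\frac12\log\frac{\det K}{\det K_{AA}} .
\]
The function $f_s$ is strictly concave, with a non-degenerate maximum at $K_s$. The function $h$ is concave, being half the log-determinant of a Schur complement. For small $t\ge0$, let
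\[
\psi_s(t)=\max_{K\in\mathbb S^{q+\ell}_{++}(\G_0)}\big(f_s(K)+t\,h(K)\big).
\]
By the implicit function theorem, $\psi_s$ extends analytically to a neighbourhood of zero. We denote its coefficient of $t^{j+1}$ by $\psi_{s,j}$.

For the moment, fix $q$. Laplace's method with the smooth parameter $t$ gives
\[
\log\int e^{\beta(f_s+th)}\dd K=\beta\psi_s(t)-\frac{\dim\LL(\G_0)}{2}\log\beta+\sum_{i=0}^j\frac{r_i(t)}{\beta^{i}}+O(\beta^{-j-1}),
\]
with smooth functions $r_i$. This is uniform for small $t\ge0$, since concavity controls the tails. Now fix $c$ as well, put $t=c/\beta$, and expand in powers of $1/\beta$. The coefficient of $\beta^{-j}$ is $\psi_{s,j}c^{j+1}$ plus a polynomial in $c$ of degree at most $j$.

Let $L_s$ be the space attached to $D_s$ in Section~\ref{sec:form}. Comparing Equations~(\ref{eq:whiten}) and~(\ref{eq:tilt}) at two values $s$ and $s_0$, we find that $b_j(L_s)-b_j(L_{s_0})$ is a polynomial in $c$ of degree at most $j+1$. Its coefficient of $c^{j+1}$ is $\psi_{s,j}-\psi_{s_0,j}$.

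The upper bound controls the other coefficients uniformly in $q$. At $c=0,q,\dots,(j+1)q$ the graph has $O(q)$ vertices, so by Equation~(\ref{eq:uniform}) the polynomial is $O(q^{3(j+1)/2})$ at these $j+2$ points. By Lagrange interpolation, all its coefficients as a polynomial in $c/q$ obey the same bound. For $c\ge q$, the terms of degree at most $j$ therefore contribute $O(q^{3(j+1)/2}(c/q)^j)$, which gives
\begin{equation}\label{eq:leading}
b_j(L_s)-b_j(L_{s_0})=(\psi_{s,j}-\psi_{s_0,j})\,c^{j+1}+O\Big((c\kappa)^{j+1}\frac qc\Big).
\end{equation}

\subsection{Solving the maximisation}

At a positive definite $K\in\mathcal A$, the gradient of $f_s+th$ among all symmetric matrices is
\[
\Big(1+\frac t2\Big)K^{-1}-K_s^{-1}-\frac t2\big(0\oplus (K_{AA})^{-1}\big)\in\mathcal A .
\]
Its projection onto $\LL(\G_0)$ lies in $\mathcal A\cap\LL(\G_0)$. A critical point within this four-dimensional space is therefore critical in $\LL(\G_0)$, and by concavity it is the maximiser.

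Put $\theta=1/\kappa$, so that $\ell=2(1-\theta)/\theta^2$, and rescale as
\[
t=\theta\tau,\qquad y=1+\theta y',\qquad M=M_s+\theta M',\qquad M'=\begin{pmatrix}z'&w'\\ w'&v'\end{pmatrix}.
\]
Equation~(\ref{eq:lever}) becomes $x=s+z'-(1-\theta)y'$. The increment of $f_s+th$ from $K_s$ to $K(x,y,M)$ is
\begin{align*}
\Phi={}&-\varphi\Big(\frac{x-s}{s}\Big)-\ell\,\varphi(\theta y')-\ell\tr\varphi\big(\theta M_s^{-1/2}M'M_s^{-1/2}\big)\\
&+\frac{\theta\tau}{2}\Big(\log\frac xs+\ell\log\frac{y\det M}{v\det M_s}\Big).
\end{align*}
The singularities at $\theta=0$ are removable, so $\Phi$ is analytic in $(y',M',\tau,\theta)$ near the origin. Writing $M_*$ for the value of $M_s$ at $\theta=0$, we have
\[
\Phi\big|_{\theta=0}=-\varphi\Big(\frac{z'-y'}{s}\Big)-y'^2-\tr\big((M_*^{-1}M')^2\big)+\tau\big(y'+\tr(M_*^{-1}M')-v'\big).
\]
At $\tau=0$ this has a non-degenerate maximum at $(y',M')=0$. The critical value $\Psi_s(\tau,\theta)$ of $\Phi$ is thus analytic near $(0,0)$. For large $q$ and small $t$,
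\[
\psi_s(t)=f_s(K_s)+t\,h(K_s)+\Psi_s(\kappa t,1/\kappa).
\]
If $p_j(s)$ denotes the coefficient of $\tau^{j+1}$ in $\Psi_s(\tau,0)$, it follows that
\begin{equation}\label{eq:psi}
\psi_{s,j}=\kappa^{j+1}\big(p_j(s)+O(q^{-1/2})\big),\qquad j\ge1 .
\end{equation}

To compute $p_j$, let $\boldsymbol a$ and $\boldsymbol b$ be the columns of $M_*^{1/2}$. They are unit vectors with inner product $\rho$. Consider the Euclidean space of pairs consisting of a number and a symmetric 2 by 2 matrix, and set
\[
\xi=(y',M_*^{-1/2}M'M_*^{-1/2}),\qquad\xi_1=(1,-\boldsymbol a\boldsymbol a^\T),\qquad\xi_2=(1,I_2-\boldsymbol b\boldsymbol b^\T).
\]
Then $|\xi_1|^2=|\xi_2|^2=2$, $\langle\xi_1,\xi_2\rangle=\rho^2$, and
\[
\Phi\big|_{\theta=0}=-\varphi\big(-\langle\xi_1,\xi\rangle/s\big)-|\xi|^2+\tau\langle\xi_2,\xi\rangle .
\]
Write $\xi=\frac{su}{2}\xi_1+\xi^\perp$ with $\xi^\perp$ orthogonal to $\xi_1$. The dependence on $\xi^\perp$ is quadratic, and maximising over it leaves
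\begin{equation}\label{eq:onedim}
\Psi_s(\tau,0)=\frac{4-\rho^4}{8}\tau^2+\max_u\Big(\lambda u-\frac{s^2u^2}{2}-\varphi(-u)\Big),\qquad\lambda=\frac{\rho^2s\tau}{2}.
\end{equation}

With $\sigma=1/(1+s^2)$, the maximiser satisfies $u=\sigma\lambda-\sigma(u^2+u^3+\cdots)$. So $u=\sum_{j\ge1}u_j(\sigma)\lambda^j$, where $u_1=\sigma$ and
\[
u_j=-\sigma\sum_{r\ge2}\ \sum_{j_1+\dots+j_r=j}u_{j_1}\cdots u_{j_r},\qquad j\ge2 .
\]
By induction, $u_j$ is a polynomial of degree exactly $2j-1$ whose leading coefficient has sign $(-1)^{j-1}$. Indeed, only the terms with $r=2$ reach this degree, and they all carry this sign. The derivative with respect to $\lambda$ of the maximum in Equation~(\ref{eq:onedim}) is $u$. Hence
\[
p_j(s)=\frac1{j+1}\Big(\frac{\rho^2s}{2}\Big)^{j+1}u_j\Big(\frac1{1+s^2}\Big)+\frac{4-\rho^4}{8}\,\mathbf 1_{\{j=1\}} .
\]
This rational function has a pole of order exactly $2j-1$ at $s=\sqrt{-1}$. The functions $1,p_1,p_2,\dots$ are therefore linearly independent on every interval.

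For $n\ge3q$ we have $c\ge n/2$ and $c\kappa\asymp n\sqrt q\asymp R$, so that $n/R=O(q^{-1/2})$. Combining Equations~(\ref{eq:Jb}), (\ref{eq:leading}) and~(\ref{eq:psi}), we have shown that for large $q$ and $n\ge 3q$,
\begin{equation}\label{eq:main}
J_j(\G_{n,q},D_s)-J_j(\G_{n,q},D_{s_0})=(c\kappa)^{j+1}\Big(p_j(s)-p_j(s_0)+O\Big(\frac1{\sqrt q}+\frac qn\Big)\Big).
\end{equation}

\section{The example implies the lower bounds}\label{sec:lower}

By linear independence, we can choose $s_0,\dots,s_{k+1}\in[1,1+\eta/4]$, depending only on $k$ and $\eta$, so that the matrix $\big(p_j(s_i)-p_j(s_0)\big)_{i,j=1}^{k+1}$ is invertible. For a unit vector $\zeta\in\mathbb R^{k+1}$ and a function $g$ of the scale matrix, define the contrast
\[
\zeta[g]=\sum_{i=1}^{k+1}\zeta_i\big(g(D_{s_i})-g(D_{s_0})\big).
\]
When $q$ and $n/q$ are large enough, the errors in Equation~(\ref{eq:main}) reduce the smallest singular value of this matrix by at most a half. Thus, for every unit vector $\zeta$,
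\begin{equation}\label{eq:contrast}
\max_{1\le j\le k+1}\frac{|\zeta[J_j]|}{R^{j+1}}\ge\frac1C .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Choose $\zeta$ with $\zeta[J_1]=\dots=\zeta[J_k]=0$. By Equation~(\ref{eq:contrast}), one of the matrices $D_{s_i}$, which we call $\Sigma$, satisfies
\begin{equation}\label{eq:large}
|J_{k+1}(\G,\Sigma)|\ge R^{k+2}/C .
\end{equation}
Theorem~\ref{thm:upper} at order $k+1$ gives, for every $D$,
\begin{equation}\label{eq:next}
\Err_k(\G,\delta,D)=\frac{J_{k+1}(\G,D)}{\gamma^{k+1}}+O\Big(\frac{R^{k+3}}{\delta^{k+2}}\Big).
\end{equation}
For $D=\Sigma$, the first term dominates once $\delta/R$ exceeds a large constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $\mathcal E$ be the maximum of $|\log\const_\G(\delta,D)-\Lambda(\delta,D)|$ over integers $\delta\in[N,2N]$ and the matrices $D_{s_0},\dots,D_{s_{k+1}}$. Choose $\zeta$ with $\zeta[g_1]=\dots=\zeta[g_k]=0$. Then both $\zeta[\Lambda(\delta,\cdot)]$ and $\zeta[\log\widehat\const_\G(\delta,\cdot)]$ are affine functions of $\gamma$. By Theorem~\ref{thm:upper} at order $k+1$, there are numbers $\alpha,\alpha'$ such that, for all these $\delta$,
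\[
\Big|\alpha'\gamma+\alpha+\sum_{j=1}^{k+1}\frac{\zeta[J_j]}{\gamma^j}\Big|\le C\Big(\mathcal E+\frac{R^{k+3}}{N^{k+2}}\Big).
\]
We use this at $k+3$ integers $\delta$ for which the numbers $x=\gamma/N\in[\frac12,\frac32]$ are at least $1/C$ apart. The values of $x,1,x^{-1},\dots,x^{-k-1}$ at these points form a rescaled Vandermonde matrix with bounded inverse. So each $|\zeta[J_j]|N^{-j}$ satisfies the same bound, with a larger constant.

By Equation~(\ref{eq:contrast}), one of these quantities is at least $R^{j+1}/(CN^j)$. Since $N\ge R$, this is at least $R^{k+2}/(CN^{k+1})$. When $N/R$ is large, the term $R^{k+3}/N^{k+2}$ can be absorbed, and the bound on $\mathcal E$ follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
Let $q$ be the largest power of 5 allowed in Theorem~\ref{thm:lower}, with $\eta=\frac12$. Then $R\asymp n^{3/2}$. Theorems~\ref{thm:upper} and~\ref{thm:lower}(a) give the order of $M_k$ for $\delta\ge Cn^{3/2}$, and with it the sufficiency of the condition.

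For necessity we must also treat smaller $\delta$. Let $\G^+$ be obtained from $\G$ by adding a vertex adjacent to all others. Integrating out its row, as in Section~\ref{sec:example}, produces a factor $\det(K)^{1/2}$. Hence $\const_{\G^+}(\delta,D\oplus1)$ equals $\const_\G(\delta+1,D)$ times a factor independent of $D$. Both sides have the same $\gamma$, so uniqueness of the expansion gives
\[
\Err_k(\G^+,\delta,D\oplus1)=\Err_k(\G,\delta+1,D).
\]
Therefore $M_k(n,\delta)\ge M_k(n',\delta+n-n')$ for all $n'\le n$.

Take $n'=\min(n,\lfloor\gamma^{2/3}/C'\rfloor)$ for a large constant $C'$. Then $n'\to\infty$, because $\gamma\ge\frac{n-1}{2}$. The new shape parameter $\delta+n-n'=2\gamma+1-n'$ lies in $[\gamma,2\gamma]$, and so it exceeds $Cn'^{3/2}$. The first part now gives
\[
M_k(n,\delta)\ge\frac1C\min\Big(\frac{n^{3(k+2)/2}}{\gamma^{k+1}},\gamma\Big).
\]
If this tends to zero, then $\gamma$ grows faster than $n^{3(k+2)/(2(k+1))}$. As this exponent exceeds one, so does $\delta$.
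\end{proof}

\section{The lower bound for sampled data}

For part (c), we show that the coefficients $J_j$ are stable under sampling noise. The next two lemmas hold for every graph. In both, $\Sigma^{-1}\in\mathbb S^n_{++}(\G)$ and $L=\Sigma^{1/2}\LL(\G)\Sigma^{1/2}$. For $Y\in L$ with $\|Y\|_4\le\frac12$, we write
\[
\Sigma_Y=\Sigma^{1/2}(I_n+Y)^{-1}\Sigma^{1/2}.
\]
The inverse of this matrix also lies in $\mathbb S^n_{++}(\G)$.

\begin{lemma}\label{lem:lipschitz}
For each $j\ge1$, we have $|J_j(\G,\Sigma_Y)-J_j(\G,\Sigma)|\le C(j)R^{j+1}\|Y\|_4$.
\end{lemma}

\begin{proof}
For $0\le t\le1$, let $L^t$ be the space attached to $\Sigma_{tY}$, and put
\[
H=\Sigma_{tY}^{-1/2}\Big(\frac{\mathrm d}{\mathrm dt}\Sigma_{tY}\Big)\Sigma_{tY}^{-1/2}.
\]
This symmetric matrix is similar to $-Y(I_n+tY)^{-1}$, so $\|H\|_4\le2\|Y\|_4$. Let $F(X)=\langle H,X\rangle$ on $L^t$. Differentiating Equation~(\ref{eq:C}) gives
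\[
\frac{\mathrm d}{\mathrm dt}\log\const_\G(\delta,\Sigma_{tY})=-\beta\tr H-\eps^{-1}\EE_\mu F .
\]
We integrate over $t$, keep $n$ fixed, and compare the coefficients of $\beta^{-j}$ using Equation~(\ref{eq:whiten}) and Lemmas~\ref{lem:conc} and~\ref{lem:stein}. This yields
\[
b_j(L^1)-b_j(L^0)=-\int_0^1e_{2j+1}(F)\dd t .
\]

Since $F$ is linear, the polynomials in Equation~(\ref{eq:recursion}) are $F_l=\tr(HX^{l+1})$. H\"older's inequality for Schatten norms gives $\|\nabla^iF_l\|\le C\|H\|_4\,\omega^{l+1-i}$ for $1\le i\le l+1$. So $F_l-\EE F_l(Z)$ is $\|H\|_4$ times a polynomial of order $l+1$. Subtracting a constant does not change $e_i$ for $i\ge1$. Hence
\[
e_{2j+1-l}(F_l)=O(\|H\|_4R^{j+1})\qquad\text{for }l\le2j.
\]
The same bound holds for $l=2j+1$, because then $|F_l(X)|\le\|H\|_\op\|X\|_4^{2j+2}$. By Equation~(\ref{eq:recursion}), $e_{2j+1}(F)=O(\|Y\|_4R^{j+1})$. The exact formula in Equation~(\ref{eq:Jb}) transfers the bound from the $b_j$ to the $J_j$.
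\end{proof}

\begin{lemma}\label{lem:sample}
Suppose that $\|\Sigma^{-1}\|_\op\le2$ and $0<r\le\frac18$. Let $U$ be the scatter matrix of $N\ge R$ independent observations from $\mathcal N(0,\Sigma)$. With probability at least $1-CR^2/(r^4N^2)$, where $C$ is absolute, the PD-completion of $(I_n+U)/N$ equals $\Sigma_Y$ for some $Y\in L$ with $\|Y\|_4\le2r$.
\end{lemma}

\begin{proof}
Write $(I_n+U)/N=\Sigma^{1/2}(I_n+\Delta)\Sigma^{1/2}$. Then
\[
P\Delta=\frac1NP(\Sigma^{-1})+\frac1N\sum_{i=1}^NQ_i,\qquad Q_i=P(z_iz_i^\T-I_n),
\]
with independent standard Gaussian vectors $z_i\in\mathbb R^n$. The coordinates of $Q_i$ in the basis $A_1,\dots,A_d$ are centred Gaussian quadratic forms. They are uncorrelated, with variance 2 and bounded fourth moments. Hence $\EE Q_i^2=2S$ and $\EE\tr Q_i^4\le\EE|Q_i|^4\le Cd^2$. Expanding the fourth power as in Equation~(\ref{eq:fourth}), and using $d^2\le nR^2\le NR^2$, we get
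\[
\EE\Big\|\sum_iQ_i\Big\|_4^4\le CNd^2+12N^2\tr S^2\le CN^2R^2 .
\]
Also $|P(\Sigma^{-1})|\le2\sqrt n$. So $\EE\|P\Delta\|_4^4\le CR^2/N^2$, and Markov's inequality gives $\|P\Delta\|_4\le r$ with the stated probability.

On this event, consider the map
\[
Y\mapsto-P\Delta+P\big(Y^2(I_n+Y)^{-1}\big)
\]
on the ball $\{Y\in L:\|Y\|_4\le2r\}$. The second term has $\|\cdot\|_4$-norm at most $|Y^2(I_n+Y)^{-1}|\le2\|Y\|_4^2\le r$. The ball is thus mapped into itself, and Brouwer's theorem gives a fixed point. As $(I_n+Y)^{-1}=I_n-Y+Y^2(I_n+Y)^{-1}$, the fixed point satisfies $P((I_n+Y)^{-1})=P(I_n+\Delta)$. This says that $\Sigma_Y$ matches $(I_n+U)/N$ on the diagonal and the edges.
\end{proof}

To prove Theorem~\ref{thm:lower}(c), take $\Sigma$ from Equation~(\ref{eq:large}). By Equation~(\ref{eq:ratio}), $J_{k+1}(\G,D)$ depends only on $D^\G$ and is unchanged when $D$ is multiplied by a positive number. We apply Lemmas~\ref{lem:lipschitz} and~\ref{lem:sample} with a sufficiently small constant $r=r(k,\eta)$. With probability at least $1-CR^2/N^2$, they give
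\[
|J_{k+1}(\G,I_n+U)|\ge\tfrac12|J_{k+1}(\G,\Sigma)| .
\]
Equation~(\ref{eq:next}) with $\delta=N+3$ completes the proof.

\section{Conclusions}

For $\delta$ above a large multiple of $R=\sqrt{n(n+m)}$, each correction to Roverato's formula multiplies the worst-case error by a factor of order $R/\delta$. Varying $q$ over the powers of 5 shows that this is sharp among graphs with at most $m$ edges, for every $m$ from a large multiple of $n$ up to $\binom n2$. In the sense of Theorem~\ref{thm:lower}(b), the correction of \cite{WMK} is optimal up to a constant among all single corrections of product form. It lowers the sample size needed for uniform accuracy from $n^3$ to $n^{9/4}$. A second correction would reach $n^2$, and no fixed number reaches $n^{3/2}$.

These are worst-case statements for fixed $k$, and we have not tracked the constants. They are compatible with the high accuracy observed on small graphs in \cite{WMK}, and we do not know whether a typical dense graph attains the exponent $\frac94$. The lower bound also leaves room for Monte Carlo methods and for formulae in which $\delta$ and $D$ do not separate as in Equation~(\ref{eq:separated}).

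\appendix
\section{Concentration in the fourth Schatten norm}\label{app}

We prove Lemma~\ref{lem:conc} using three standard facts about a probability measure $\pi$ with a log-concave density on a Euclidean space.
\begin{itemize}
\item If $B_1,B_2,B_3$ are Borel sets with $\lambda B_1+(1-\lambda)B_2\subseteq B_3$ and $0<\lambda<1$, then $\pi(B_3)\ge\pi(B_1)^\lambda\pi(B_2)^{1-\lambda}$ \cite{Prekopa}.
\item For every norm, $\pi(\|X\|>t\,\EE_\pi\|X\|)\le Ce^{-t/C}$, with $C$ absolute \cite{Borell}.
\item If minus the log-density is $\alpha$-strongly convex, then the quadratic Wasserstein distance satisfies $\mathcal W_2(\pi',\pi)^2\le\alpha^{-2}\EE_{\pi'}|\nabla\log(\mathrm d\pi'/\mathrm d\pi)|^2$. This combines the logarithmic Sobolev and Talagrand inequalities \cite{OttoVillani}.
\end{itemize}

The trace of a convex function of a symmetric matrix is convex. So $\mu$ is log-concave, and $\nu$ satisfies the third hypothesis with $\alpha=\frac49$. Let $\pi'$ be the law of $Z$. Equation~(\ref{eq:W}) with $p=1$ and Equation~(\ref{eq:fourth}) give, for $\beta\ge R$,
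\[
\mathcal W_2(\pi',\nu)^2\le C\,\EE|W(Z)|^2\le C\eps^2R^2\le CR .
\]
Since $\|\cdot\|_4\le|\cdot|$, it follows that $\EE_\nu\|X\|_4\le C\sqrt R$. The second fact then yields
\begin{equation}\label{eq:tail}
\nu\big(\|X\|_4>t\sqrt R\big)\le Ce^{-t/C},
\end{equation}
and likewise for $Z$. This proves the moment bounds.

We now transfer the tail bound to $\mu$. The integrands of $\I_L$ and $\widetilde\I_L$ coincide on $\Omega=\{\|X\|_4\le\frac12\sqrt\beta\}$, so $\mu$ and $\nu$ are proportional there. Choose $r=C\sqrt R$ so that $B_2=\{\|X\|_4\le r\}$ has $\nu(B_2)\ge\frac23$. Take $C_0$ large enough that $5r\le\frac12\sqrt\beta$. The set $B_3=\{r<\|X\|_4\le5r\}$ lies in $\Omega$, and hence $\mu(B_3)\le\frac12\mu(B_2)$.

For $t>2r$, let $B_1=\{t<\|X\|_4\le2t\}$ and $\lambda=2r/t$. The triangle inequality gives $\lambda B_1+(1-\lambda)B_2\subseteq B_3$. By the first fact,
\begin{equation}\label{eq:shell}
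\mu\big(t<\|X\|_4\le2t\big)\le2^{-t/(2r)} .
\end{equation}
Summing over $t=2^{i-1}\sqrt\beta$ for $i\ge0$, and using Equation~(\ref{eq:tail}), we see that both $\mu$ and $\nu$ give mass at most $C\exp(-\sqrt{\beta/R}/C)$ to the complement of $\Omega$. This is at most $\frac12$ when $C_0$ is large, and it is $O((R/\beta)^p)$ for every $p$. The identity $\I_L\,\mu(\Omega)=\widetilde\I_L\,\nu(\Omega)$ gives the comparison of the two logarithms.

Finally, $\mu$ and $\nu$ have the same conditional law on $\Omega$. For fixed $n$, Equations~(\ref{eq:tail}) and~(\ref{eq:shell}) show that the complement of $\Omega$ contributes less than any power of $\beta$ to their masses and means, uniformly in $L$. This proves the last assertion.

\begin{thebibliography}{99}

\bibitem{Barbour}
Barbour, A. D. (1986). Asymptotic expansions based on smooth functions in the central limit theorem. \emph{Probab. Theory Related Fields} \textbf{72} 289--303.

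\bibitem{Bilodeau}
Bilodeau, B., Tang, Y. and Stringer, A. (2022). On the tightness of the Laplace approximation for statistical inference. arXiv:2210.09442.

\bibitem{Borell}
Borell, C. (1974). Convex measures on locally convex spaces. \emph{Ark. Mat.} \textbf{12} 239--252.

\bibitem{BrouwerHaemers}
Brouwer, A. E. and Haemers, W. H. (2012). \emph{Spectra of Graphs}. Springer, New York.

\bibitem{ChetelatWells}
Ch\'etelat, D. and Wells, M. T. (2019). The middle-scale asymptotics of Wishart matrices. \emph{Ann. Statist.} \textbf{47} 2639--2670.

\bibitem{Grone}
Grone, R., Johnson, C. R., S\'a, E. M. and Wolkowicz, H. (1984). Positive definite completions of partial Hermitian matrices. \emph{Linear Algebra Appl.} \textbf{58} 109--124.

\bibitem{KK}
Katsevich, A. and Katsevich, A. (2026). High-dimensional Laplace asymptotics up to the concentration threshold. arXiv:2602.23151.

\bibitem{LenkoskiDobra}
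Lenkoski, A. and Dobra, A. (2011). Computational aspects related to inference in Gaussian graphical models with the $G$-Wishart prior. \emph{J. Comput. Graph. Statist.} \textbf{20} 140--157.

\bibitem{LiuMartin}
Liu, C. and Martin, R. (2019). An empirical $G$-Wishart prior for sparse high-dimensional Gaussian graphical models. arXiv:1912.03807.

\bibitem{OttoVillani}
Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.} \textbf{173} 361--400.

\bibitem{Prekopa}
Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} \textbf{34} 335--343.

\bibitem{Roverato}
Roverato, A. (2002). Hyper inverse Wishart distribution for non-decomposable graphs and its application to Bayesian inference for Gaussian graphical models. \emph{Scand. J. Stat.} \textbf{29} 391--411.

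\bibitem{ShunMcCullagh}
Shun, Z. and McCullagh, P. (1995). Laplace approximation of high dimensional integrals. \emph{J. Roy. Statist. Soc. Ser. B} \textbf{57} 749--760.

\bibitem{WMK}
Wong, C., Moffa, G. and Kuipers, J. (2025). On a conjecture of Roverato regarding $G$-Wishart normalising constants. arXiv:2503.13046.

\end{thebibliography}

\end{document}
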